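\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{How much can service time variability change maximum queue lengths in symmetric queues?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a symmetric queue, such as the processor-sharing, preempt-resume LCFS or infinite-server queue with single Poisson arrivals, the stationary queue length depends on the service time only through its mean. The maximum queue length $M$ in a busy period does not have this property. We bound $P(M>n)$ from both sides, for all symmetric disciplines, using two constants that depend only on the service-time distribution. In particular, for any service time with a finite mean, $P(M>n)$ is at most twice its value for exponential service times with that mean, and the factor two cannot be improved. A lower bound of the same kind holds if the service time has a density and a finite variance. Among mixtures of exponential distributions, more variable service times make $M$ stochastically smaller under every symmetric discipline. For general distributions we show that this is false. The bounds and the comparison have analogues for the time to overflow in loss networks and balanced bandwidth-sharing networks.
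\end{abstract}

\noindent\textbf{AMS Subject Classification}: Primary 60K25, Secondary 60E15, 90B22.

\medskip
\noindent\textbf{Keywords}: maximum queue length, busy period, symmetric queues, insensitivity, stochastic orderings, buffer overflow, electrical networks

\section{Introduction}

A buffer with room for $n$ customers overflows during a busy period exactly when the maximum queue length $M$ in the infinite-buffer system exceeds $n$. Koole, Nuyens, and Righter (2005) found that under the preempt-resume LCFS (last-come first-served) discipline, $M$ decreases stochastically as service times become more variable. They contrasted this with the stationary queue length, which is insensitive: it depends on the service time only through its mean.

Insensitivity is shared by all the symmetric queues of Kelly (1979), and it is the usual reason for dimensioning them as if service times were exponential. This raises two questions. How wrong can the exponential model be about overflow? And does variability help under every symmetric discipline? The LCFS analysis uses a recursion over sub-busy periods, which is not available when customers are served simultaneously. We answer both questions by other means.

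Let customers arrive singly, at rate $\lambda_k$ when $k$ are present, and let the server then work at speed $\phi_k$. Let the generic service time $S$ be positive with a finite mean, and put
\[
r_0=1,\qquad r_k=\prod_{j=1}^k\frac{\phi_j}{\lambda_jES}.
\]
In an $M/G/1$ queue with load $\rho$ we have $r_k=\rho^{-k}$. We use the subscript $\exp$ for the system with exponential service times of the same mean, so that $1/P(M_{\exp}>n)=r_0+\dots+r_n$ by the gambler's ruin formula. For complex $\theta$ with $\re\theta>0$, define
\begin{equation}\label{kappa}
\kappa(\theta)=\frac1{1-Ee^{-\theta S}}-\frac1{\theta ES},\qquad
\alpha=\inf_{\re\theta>0}\re\kappa(\theta),\qquad
\beta=\sup_{\re\theta>0}\frac{|\kappa(\theta)|^2}{\re\kappa(\theta)}.
\end{equation}
Let $M'$ be the maximum in the same queue with service time $S'$. Our results are as follows.

\begin{description}
\item[(i)] In every symmetric queue, and for all $n\ge1$,
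\begin{equation}\label{main}
r_n+\alpha\sum_{k=0}^{n-1}r_k\ \le\ \frac1{P(M>n)}\ \le\ r_n+\beta\sum_{k=0}^{n-1}r_k .
\end{equation}
We always have $\alpha\ge1/2$, so $P(M>n)\le2P(M_{\exp}>n)$, and the factor $2$ is best possible. The constant $\beta$ is finite if $S$ has a density and a finite variance.

\item[(ii)] If $S$ and $S'$ are mixtures of exponentials, then $M'\le_{st}M$ in every symmetric queue if and only if $S'\le_{LT}S$. In particular, this holds if $S'\ge_{cx}S$.

\item[(iii)] There are service times $S'\ge_{cx}S$ and a stable symmetric $M/G/1$ queue, with constant arrival rate and unit speed, for which $P(M'>5)>P(M>5)$.
\end{description}

We prove (i) and (ii) in a setting that also covers loss networks and balanced bandwidth-sharing networks. There, for example, the mean time to leave a finite set of configurations, starting in equilibrium, is at least half its value in the exponential model. We do not treat batch arrivals or routing between queues.

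For LCFS with constant rates, Koole, Nuyens, and Righter (2005) prove the comparison in (ii) for all distributions, and with batches. By (iii), their theorem does not extend to all symmetric disciplines without some restriction. Under LCFS, $M$ is the extinction time of a Galton--Watson process, and bounds of the form (\ref{main}) go back to Agresti (1974). Only real values of $\theta$ matter in that case, and $\kappa$ is the shape function of Kersting (2020).

For a general symmetric queue, insensitivity gives $P(M>n)\le1/r_n$, because $1/r_n$ is the mean number of jumps from $n$ to $n+1$ in a busy period. Near critical load this bound is too large by a factor of order $n$. Nuyens (2004) obtains the bound $\rho^n$ for the foreground-background discipline with log-convex densities. For the queue length of symmetric queues at a fixed time, see Kella, Zwart, and Boxma (2005) and Fralix and Zwart (2011). For the loss of insensitivity under time-varying input, see Davis, Massey, and Whitt (1995).

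With exponential service times, overflow probabilities are effective conductances of an electrical network (Doyle and Snell, 1984). With general service times the underlying Markov process is not reversible. Gaudilli\`ere and Landim (2014) give a variational principle for non-reversible chains, but we take a different route. We attach to each customer a quadratic form, modeled on the ``required supply'' in the theory of dissipative systems of Willems (1972), and take the tensor product over the customers present. The two conditions defining $\alpha$ and $\beta$ resemble those of Murat and Tartar (1997) for non-symmetric conductivities.

Section 2 describes the model and the constants $\alpha$ and $\beta$. In Section 3 we prove (i), (ii) and (iii) in turn. Section 4 gives numerical values.

\section{Preliminaries}

\begin{definition}
For nonnegative random variables, $X\le_{st}Y$ means that $P(X>t)\le P(Y>t)$ for all $t$; $X\le_{cx}Y$ means that $Ef(X)\le Ef(Y)$ for all convex $f$; and $X\le_{LT}Y$ means that $Ee^{-\theta X}\ge Ee^{-\theta Y}$ for all $\theta>0$.
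\end{definition}

Thus $S'\ge_{cx}S$ implies $S'\le_{LT}S$, which implies $ES'\le ES$. Service times are independent and positive, and have finite means. An \emph{equilibrium residual} of $S$ has density $P(S>x)/ES$. We call $S$ a \emph{mixture of exponentials} if it is exponential given a random rate $\mu\in(0,\infty)$. Examples are the hyperexponential distributions, the Pareto distributions with tail $(1+x)^{-a}$, and the Weibull and gamma distributions with shape parameter at most one.

\begin{definition}
In a symmetric queue with $k$ customers, the customer in position $i$ is served at rate $\phi_k\gamma(i,k)$, where $\phi_k>0$, $\gamma(i,k)\ge0$ and $\sum_{i=1}^k\gamma(i,k)=1$. A new customer arrives at rate $\lambda_k>0$ and takes position $i$ with probability $\gamma(i,k+1)$. At arrivals and departures the other customers keep their relative order.
\end{definition}

If $\lambda_k\equiv\lambda$ and $\phi_k\equiv1$ we speak of a symmetric $M/G/1$ queue. Stability is not needed to define $P(M>n)$. Our proofs use only the following structure.

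\begin{definition}
A symmetric system has a countable set of configurations. In configuration $c$, customers occupy a finite set $I(c)$ of places. Each place has a speed $\gamma_i(c)\ge0$ and one of finitely many classes, and each class has a service-time distribution.

Every pair $\ell=(c,i)$ with $\gamma_i(c)>0$ is called a link. It has the speed $\gamma_\ell=\gamma_i(c)$ and the class of place $i$, an upper end $\ell^+=c$, a lower end $\ell^-$, and a class-preserving bijection from $I(c)\setminus\{i\}$ to $I(\ell^-)$. When the customer in place $i$ finishes, the configuration becomes $\ell^-$ and the other customers move according to the bijection. In configuration $\ell^-$ the reverse transition, which brings a new customer into place $i$, occurs at rate $\lambda_\ell>0$.

Each configuration is an end of finitely many links, and there is a function $\psi>0$ with $\psi(\ell^-)\lambda_\ell=\psi(\ell^+)\gamma_\ell$ for all $\ell$.
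\end{definition}

With $S_i$ the service time of the class of place $i$, put
\[
\pi(c)=\psi(c)\prod_{i\in I(c)}ES_i,\qquad w_\ell=\pi(\ell^-)\lambda_\ell .
\]
The measure $\pi$, together with independent equilibrium residuals, is the familiar insensitive stationary measure (Kelly, 1979; Zachary, 2007). We call $w_\ell$ the conductance of $\ell$.

A symmetric queue is a symmetric system with configurations $0,1,2,\dots$ and $\psi(k)=\prod_{j=1}^k\lambda_{j-1}/\phi_j$. The links between $k$ and $k+1$ have total conductance $\lambda_0/r_k$. For a second example, let $c$ be the vector of class sizes, ranging over a set that is closed under removal of customers. Let class $k$ have Poisson arrivals and share the rate $\Phi(c-1_k)/\Phi(c)$ equally, where $\Phi>0$ and $1_k$ is a unit vector. Let each admitted customer take a uniformly chosen place within its class. This gives the balanced networks of Bonald and Prouti\`ere (2003) and, for $\Phi(c)=1/\prod_kc_k!$, loss networks.

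The constants in (\ref{kappa}) do not change when $S$ is rescaled. Geometrically, $\beta$ is the least $b$ such that all values of $\kappa$ lie in the closed disc with diameter $[0,b]$.

\begin{lemma}\label{constants}
We have $1/2\le\alpha\le1\le\beta\le\infty$. If $S$ has a density and $ES^2<\infty$, then $\beta<\infty$. If $S$ is a mixture of exponentials, then $\alpha=1$ and $\beta=ES^2/(2(ES)^2)$.
\end{lemma}

\begin{proof}
Write $g(\theta)=Ee^{-\theta S}$. Along the real axis, $\kappa(\infty)=1$ and $\kappa(0+)=ES^2/(2(ES)^2)$. The function
\[
U(\zeta)=\re\frac{1+g(1/\zeta)}{1-g(1/\zeta)}=2\re\kappa(1/\zeta)-1+\frac{2\re\zeta}{ES}
\]
is positive and harmonic for $\re\zeta>0$, and $U(x)/x\to2/ES$ as $x\to\infty$. By the Poisson representation of positive harmonic functions, $U(\zeta)\ge2\re\zeta/ES$. Hence $\alpha\ge1/2$, and $\kappa(\infty)=1$ gives $\alpha\le1\le\beta$.

If $ES^2<\infty$, then $\kappa$ is bounded near $0$ by Taylor's formula. If $S$ has a density, then $|g|$ is bounded away from $1$ outside any neighborhood of $0$, by the Riemann--Lebesgue lemma. Under both assumptions $\beta\le2\sup|\kappa|^2<\infty$.

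Suppose that $S$ has rate $\mu_k$ with probability $p_k>0$, for finitely many distinct $\mu_k$. Then $F(\theta)=\theta/(1-g(\theta))$ is the reciprocal of $\sum_kp_k/(\theta+\mu_k)$. This sum has one zero $-t_m$ between each two consecutive poles, with a negative derivative there. So $F(\theta)=\theta+\text{const}-\sum_ma_m/(\theta+t_m)$ with $a_m,t_m>0$, and
\[
\kappa(\theta)=\frac{F(\theta)-F(0)}\theta=1+\sum_m\frac{a_m}{t_m^2}\,\frac{t_m}{\theta+t_m}.
\]
Since $t_m/(\theta+t_m)$ lies in the disc with diameter $[0,1]$, $\kappa(\theta)$ lies in the disc with diameter $[1,\kappa(0+)]$. For a general mixture, condition $\mu$ on $[1/m,m]$, round it down to a power of $1+1/m$, and let $m\to\infty$. The transform and the first two moments converge, so $\alpha\ge1$ and $\beta\le\kappa(0+)$. The limits along the real axis give equality.
\end{proof}

\section{Symmetric disciplines}

\subsection{General service times}

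Fix a symmetric system, a number $\delta>0$, and disjoint sets $A$ and $B$ of configurations such that $B$ has a finite complement. The set $A$ may be empty. Let $T$ be the first time at which the configuration is in $D=A\cup B$. For a start in $c$ with residual service times $x$, put
\[
h_c(x)=E[e^{-\delta T};\ \text{the configuration at time $T$ is in }B].
\]
Thus $h_c=0$ for $c\in A$ and $h_c=1$ for $c\in B$. Let $H(c)$ be the mean of $h_c$ under independent equilibrium residuals. For $\ell=(c,i)$, let $H^*(\ell)$ be the same mean, except that place $i$ holds a full service time. Define the current along $\ell$ and the net current into $B$ by
\[
J_\ell=w_\ell\big(H^*(\ell)-H(\ell^-)\big),\qquad
\Gamma=\sum_{\ell^+\in B}J_\ell-\sum_{\ell^-\in B}J_\ell .
\]
Only finitely many currents are nonzero. We first show that $\Gamma$ characterizes the quantities of interest, and then bound it. The first lemma is a continuity statement of a standard kind (compare Whitt, 1980).

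\begin{lemma}\label{continuity}
Under the initial laws defining $H$ and $H^*$, almost surely no two events coincide up to time $T$. If the service times converge in distribution and their means converge, then $H$, $H^*$ and $\Gamma$ converge.
\end{lemma}

\begin{proof}
We claim that after each event the residuals have a joint density, apart from the independent service time of a customer who has just arrived. This holds initially. Suppose it holds after some event. If nobody is being served, the residuals do not change until the next arrival. Otherwise, condition on the residual $s$ of one customer in service, taken to be the new customer if there is one. The vector $y$ of the other residuals has a density, so the next event is almost surely unique. If that event is an arrival after time $t$, the old customers' residuals are an invertible affine function of $(t,y)$. If it is a departure, the remaining residuals are an invertible affine function of $y$. This proves the claim, and hence the first statement.

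For the second, note that the equilibrium residuals also converge in distribution. Couple the systems so that all service times and initial residuals converge almost surely, and use the same exponential arrival clocks at each step. The limit system has no ties, and finitely many events in any bounded part of $[0,T]$. So the order and times of those events converge, and bounded convergence applies.
\end{proof}

In the proofs in this subsection we rescale the service times and speeds of each class so that $ES=1$. Then $w_\ell=\pi(\ell^+)\gamma_\ell$. We replace $S$ by a sum of $K$ exponential phases of rate $\nu$, where $K$ is Poisson with mean $\nu S$ given $S$. The new service time has mean $1$ and tends to $S$ as $\nu\to\infty$. A customer with $K=0$ enters and leaves at once, and its entry counts as a visit to the upper end of its link. The coupling in Lemma \ref{continuity} applies to these approximations too, since $S>0$.

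In the approximating system we record the number $x_i\ge1$ of remaining phases of each customer. An equilibrium residual consists of $\tilde K$ phases, where $P(\tilde K=x)=P(K\ge x)/\nu$ for $x\ge1$. We write $\langle g\rangle$ for the mean of a function $g$ under independent equilibrium residuals.

For a link $\ell=(c,i)$, write $h_c(x_i,y)$, where $y$ lists the phases of the other customers. Put $h_c(0,y)=h_{\ell^-}(y)$ if $c\notin D$, and let $h_c(0,y)$ be the constant value of $h_c$ if $c\in D$. Define
\[
j_\ell(y)=Eh_{\ell^+}(K,y)-h_{\ell^-}(y),\qquad
u_\ell(y)=Eh_{\ell^+}(\tilde K,y)-h_{\ell^-}(y).
\]
Then $w_\ell\langle j_\ell\rangle=J_\ell$ and $\langle u_\ell\rangle=H(\ell^+)-H(\ell^-)$. Let $Gf(x)=\nu(f(x-1)-f(x))$, and let $G_\ell$ be $G$ acting on $x_i$. Conditioning on the first transition gives
\begin{equation}\label{backward}
\delta h_c=\sum_{\ell^+=c}\gamma_\ell G_\ell h_c+\sum_{\ell^-=c}\lambda_\ell j_\ell,\qquad c\notin D.
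\end{equation}

\begin{lemma}\label{kirchhoff}
For every function $f$ on the configurations with $f=0$ on $A$ and $f=1$ on $B$,
\begin{equation}\label{pairing}
\Gamma=\sum_\ell J_\ell\big(f(\ell^+)-f(\ell^-)\big)+\delta\sum_{c\notin D}\pi(c)H(c)f(c).
\end{equation}
\end{lemma}

\begin{proof}
Summation by parts gives $E\,Gg(\tilde K)=g(0)-Eg(K)$ for bounded $g$. Taking equilibrium means in (\ref{backward}) and multiplying by $\pi(c)$, we get
\[
\delta\pi(c)H(c)=\sum_{\ell^-=c}J_\ell-\sum_{\ell^+=c}J_\ell,\qquad c\notin D.
\]
Multiply by $f(c)$, sum over $c\notin D$, and let $\nu\to\infty$.
\end{proof}

Take $f=1$ outside $A$. If $A$ is empty, we find
\begin{equation}\label{time}
\Gamma=\delta\sum_{c\notin B}\pi(c)H(c).
\end{equation}
In a symmetric queue with $A=\{0\}$ and $B=\{n+1,n+2,\dots\}$, we find
\begin{equation}\label{busy}
\lambda_0P(M>n)=\lim_{\delta\downarrow0}\Gamma=\frac{\lambda_0}{r_n}\lim_{\delta\downarrow0}\big(1-H(n)\big),
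\end{equation}
where the second equality is the definition of $\Gamma$.

The next lemma, about a single customer, is the main step. For an eventually constant real function $f$ on $\{0,1,\dots\}$, put
\[
j_f(x)=Ef(x+K)-f(x),\qquad u_f(x)=Ef(x+\tilde K)-f(x).
\]
Make one of the two choices
\begin{equation}\label{choices}
\sigma_f=\alpha j_f^2\qquad\text{or}\qquad\sigma_f=u_f^2/(\beta+1/\nu),
\end{equation}
with $1/\infty=0$, and define the quadratic forms
\[
Q_0(f)=\frac2\nu\sum_{x\ge1}\big(u_f(x)j_f(x)-\sigma_f(x)\big),\qquad
Q(f)=\big(Ef(\tilde K)\big)^2+Q_0(f).
\]
They do not involve $f(0)$. We use the same letters for the associated symmetric bilinear forms. Note that $Q(1,f)=Ef(\tilde K)$.

\begin{lemma}\label{one}
For either choice in (\ref{choices}), $Q_0(f)\ge0$ and
\begin{equation}\label{dissipation}
Q(f,Gf)\le-f(0)j_f(0)-\sigma_f(0).
\end{equation}
\end{lemma}

\begin{proof}
Adding a constant to $f$ does not change $Q_0(f)$, so for the first claim we may assume that $f(x)=0$ for $x>L$. Regard $f$, $j_f$ and $u_f$ as vectors indexed by $1,\dots,L$, and let $Z$ be the nilpotent shift $Zf(x)=f(x+1)$. The generating functions of $K$ and $\tilde K$ are
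\[
p(z)=Ee^{-\nu(1-z)S},\qquad\tilde p(z)=\frac{z(1-p(z))}{\nu(1-z)}.
\]
Since $j_f=(p(Z)-1)f$ and $u_f=(\tilde p(Z)-1)f$, we have $u_f=k(Z)j_f$, where
\[
k(z)=\frac{1-\tilde p(z)}{1-p(z)}=\kappa\big(\nu(1-z)\big)+\frac1\nu,\qquad|z|<1.
\]
Thus $\re k\ge\alpha$. Also $k$ takes its values in the disc with diameter $[0,\beta+1/\nu]$, that is, $\re(1/k)\ge1/(\beta+1/\nu)$.

If $F$ is analytic in the unit disc with real coefficients, $v\in\mathbb R^L$ and $0<s<1$, then
\[
v\cdot F(sZ)v=\frac1{2\pi}\int_0^{2\pi}\re F(se^{it})\,\Big|\sum_xv_xe^{ixt}\Big|^2dt\ \ge\ (\inf\re F)\,|v|^2 .
\]
Let $s\uparrow1$. Taking $(F,v)=(k,j_f)$ and $(F,v)=(1/k,u_f)$ proves $Q_0\ge0$ for the two choices.

Now let $f$ be any eventually constant function, and put $f_-(x)=f(x-1)$ for $x\ge1$. Because $Q_0(f_--f)\ge0$,
\[
Q_0(f,Gf)=\nu Q_0(f,f_--f)\le\frac\nu2\big(Q_0(f_-)-Q_0(f)\big)=u_f(0)j_f(0)-\sigma_f(0).
\]
The other part of $Q(f,Gf)$ is $Ef(\tilde K)\,E\,Gf(\tilde K)=-(f(0)+u_f(0))j_f(0)$. Adding the two gives (\ref{dissipation}).
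\end{proof}

For conductances $v_\ell\ge0$, define
\[
C(v)=\min\Big\{\sum_\ell v_\ell\big(f(\ell^+)-f(\ell^-)\big)^2+\delta\sum_{c\notin D}\pi(c)f(c)^2\ :\ f=0\text{ on }A,\ f=1\text{ on }B\Big\}.
\]
We may restrict $f$ to values in $[0,1]$, so $C$ is continuous in $v$ and in $\delta\ge0$. Let $\alpha_\ell$ and $\beta_\ell$ be the constants (\ref{kappa}) for the class of $\ell$, except that $\alpha_\ell=\beta_\ell=1$ if $\ell^+\in D$.

\begin{theorem}\label{sandwich}
In every symmetric system,
\[
C\big((w_\ell/\beta_\ell)_\ell\big)\ \le\ \Gamma\ \le\ C\big((w_\ell/\alpha_\ell)_\ell\big).
\]
In particular, $\Gamma_{\exp}=C(w)$.
\end{theorem}

\begin{proof}
We work in the approximating system and make the same choice in (\ref{choices}) for all classes. Let $Q_c$ be the tensor product, over the places of $c$, of the forms $Q$ of their classes. Tensor products of positive semidefinite forms are positive semidefinite. Expanding the product therefore gives
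\begin{equation}\label{mean}
Q_c(g)\ge\langle g\rangle^2,\qquad Q_c(1,g)=\langle g\rangle .
\end{equation}

We first check that these forms can be applied to $h_c$. Let $\bar\gamma$ bound the speeds outside $B$, and put $\eta=\nu\bar\gamma/(\nu\bar\gamma+\delta)<1$. Changing $x_i$ from $k$ to $k+1$ has no effect until that customer has completed $k$ phases, so it changes $h_c$ by at most $\eta^k$. Expand $h_c$ in the functions $\prod_i1\{x_i>k_i\}$, $k_i\ge0$. The coefficients are mixed differences of $h_c$, so they are $O(\eta^{\max k_i})$. The same is then true of $G_\ell h_c$, $j_\ell$ and $u_\ell$. On pairs of basis functions, all our forms grow at most polynomially in the indices. So they extend by absolutely convergent series, and inequalities pass to the limit from the truncated expansions.

Let $\ell^+=c\notin D$. The right side of (\ref{dissipation}) minus its left side is a positive semidefinite form in $f$. Its tensor product with $Q_{\ell^-}$, evaluated at $h_c$, gives
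\[
Q_c(h_c,G_\ell h_c)\le-Q_{\ell^-}(h_{\ell^-},j_\ell)-\sigma_\ell,
\]
where $\sigma_\ell$ is $\alpha_\ell Q_{\ell^-}(j_\ell)$ for the first choice and $Q_{\ell^-}(u_\ell)/(\beta_\ell+1/\nu)$ for the second. Apply $\pi(c)Q_c(h_c,\cdot)$ to (\ref{backward}) and sum over $c\notin D$:
\begin{equation}\label{summed}
\delta\sum_{c\notin D}\pi(c)Q_c(h_c)+\sum_{\ell^+\notin D}w_\ell\sigma_\ell
\le\sum_\ell w_\ell\big(1\{\ell^+\in D\}-1\{\ell^-\in D\}\big)Q_{\ell^-}(h_{\ell^-},j_\ell).
\end{equation}
Here the arrival and departure terms of each link with both ends outside $D$ have cancelled. This is where the symmetry of the discipline is used.

If $\ell^-\in D$, then $h_{\ell^-}$ is constant, and by (\ref{mean})
\[
w_\ell Q_{\ell^-}(h_{\ell^-},j_\ell)=1\{\ell^-\in B\}J_\ell .
\]
If $\ell^+\in D$, then $h_{\ell^-}=1\{\ell^+\in B\}-j_\ell$ and $u_\ell=j_\ell$. For such links put $\sigma_\ell=Q_{\ell^-}(j_\ell)$, so that
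\[
w_\ell Q_{\ell^-}(h_{\ell^-},j_\ell)=1\{\ell^+\in B\}J_\ell-w_\ell\sigma_\ell .
\]
Hence (\ref{summed}) becomes $\delta\sum_{c\notin D}\pi(c)Q_c(h_c)+\sum_\ell w_\ell\sigma_\ell\le\Gamma$. By (\ref{mean}), the two choices yield
\begin{align}
\sum_\ell\frac{\alpha_\ell J_\ell^2}{w_\ell}+\delta\sum_{c\notin D}\pi(c)H(c)^2&\le\Gamma,\label{thomson}\\
\sum_\ell\frac{w_\ell}{\beta_\ell+1/\nu}\big(H(\ell^+)-H(\ell^-)\big)^2+\delta\sum_{c\notin D}\pi(c)H(c)^2&\le\Gamma.\label{dirichlet}
\end{align}
Apply the Cauchy--Schwarz inequality to (\ref{pairing}), use (\ref{thomson}), and minimize over $f$. This gives $\Gamma^2\le\Gamma\,C((w_\ell/\alpha_\ell)_\ell)$, and $\Gamma\ge0$ by (\ref{thomson}). Since $H$ is $0$ on $A$ and $1$ on $B$, (\ref{dirichlet}) gives $\Gamma\ge C((w_\ell/(\beta_\ell+1/\nu))_\ell)$. Now let $\nu\to\infty$ and use Lemma \ref{continuity}.
\end{proof}

\begin{corollary}\label{queue}
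The bounds (\ref{main}) hold in every symmetric queue. Consequently
\[
\beta^{-1}P(M_{\exp}>n)\le P(M>n)\le\alpha^{-1}P(M_{\exp}>n)\le2P(M_{\exp}>n).
\]
\end{corollary}

\begin{proof}
Let $\delta\downarrow0$ in Theorem \ref{sandwich} and use (\ref{busy}). The upper bound tends to the conductance of the resistances $\alpha r_0/\lambda_0,\dots,\alpha r_{n-1}/\lambda_0,r_n/\lambda_0$ in series. The lower bound is the same with $\beta$. The last display follows from Lemma \ref{constants}.
\end{proof}

For the next result, start the system in a configuration $c\notin B$, chosen with probability proportional to $\pi(c)$, with independent equilibrium residuals. Let $\tau$ be the time until it enters $B$. For example, take an infinite-server system and let $B$ consist of the configurations that violate the capacity constraints of a loss network. Then $\tau$ is the time to the first loss in the stationary loss network.

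\begin{corollary}\label{overflow}
In a symmetric system, let $B$ have a finite, nonempty complement. Let $\alpha$ be the smallest and $\beta$ the largest of the respective constants of the classes. Then $\alpha\tau_{\exp}\le_{LT}\tau$, and $\tau\le_{LT}\beta\tau_{\exp}$ if $\beta<\infty$. In particular, $E\tau\ge E\tau_{\exp}/2$.
\end{corollary}

\begin{proof}
Take $A$ empty, and normalize $\pi$ to have mass $1$ outside $B$. By (\ref{time}), $\Gamma=\delta Ee^{-\delta\tau}$. Dividing all rates in the exponential system by a constant $a$ shows that $C(w/a)=\delta Ee^{-\delta a\tau_{\exp}}$. Since $C$ is increasing, Theorem \ref{sandwich} gives $C(w/\beta)\le\Gamma\le C(w/\alpha)$.
\end{proof}

\noindent\textbf{Remark } For $n=1$ we have $1/P(M>1)=r_1+\kappa(\lambda_1/\phi_1)$. So $\alpha$ and $\beta$ are best possible in (\ref{main}) whenever they are limits of values of $\kappa$ on the positive axis. This is the case for every mixture of exponentials. We do not claim that they are best possible for all distributions.

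To see that the factor $2$ is sharp, consider the $M/G/1$ LCFS queue and put $q_n=P(M>n)$. The recursion $q_n=1-Ee^{-\lambda q_{n-1}S}$ of Koole, Nuyens, and Righter (2005) can be written as
\[
1/q_n=1/(\rho q_{n-1})+\kappa(\lambda q_{n-1}).
\]
For deterministic service times and $\rho=1$ it gives $q_n\sim2/n$, whereas $P(M_{\exp}>n)=1/(n+1)$. By continuity in $\rho$, the ratio also comes arbitrarily close to $2$ in stable queues.

\medskip
\noindent\textbf{Example } There is no universal factor in the other direction, even for deterministic service times. Take $\phi_k=k$, $\gamma(i,k)=1/k$, $\lambda_1=a$, $\lambda_2=1/a$ and $S\equiv1$. Then $P(M_{\exp}>2)=1/(3+1/a)$. Suppress the arrivals that find two customers. Let $\xi_j/a$ be the exponential arrival clock started when the queue length becomes $1$ for the $j$th time. Customer $2m+1$ can belong to the busy period only if
\[
\xi_2+\xi_4+\dots+\xi_{2m}<\xi_1+\xi_3+\dots+\xi_{2m-1}.
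\]
The first $m$ for which this fails, say $m_0$, is almost surely finite, and its law does not depend on $a$. The busy period lasts at most $2m_0$. Hence $P(M>2)\le1-Ee^{-2m_0/a}\to0$ as $a\to\infty$, while $P(M_{\exp}>2)\to1/3$.\hfill$\Box$

\subsection{Mixtures of exponential service times}

We now compare two symmetric systems with the same speeds, arrival rates and function $\psi$. Primes refer to the second system. The mean service times may differ.

\begin{theorem}\label{laplace}
Suppose that, for every class, $S$ and $S'$ are mixtures of exponentials and $S'\le_{LT}S$. Then $\Gamma'\le\Gamma$.
\end{theorem}

\begin{proof}
Suppose first that all mixtures are finite. Give each arriving customer a type $k$, with probability $p_k$ within its class, and an exponential service time with rate $\mu_k$. For a vector $x$ of types put $a(x)=\prod_ip_{x_i}/\mu_{x_i}$. The configuration and the types form a Markov chain that is reversible with respect to $\psi(c)a(x)$. In an equilibrium residual, type $k$ has probability proportional to $p_k/\mu_k$. So by the Dirichlet principle, $\Gamma$ is the minimum of
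\[
\mathcal E_p(f)=\sum_{\ell,y,k}\psi(\ell^-)\lambda_\ell\,a(y)\,p_k\big(f_{\ell^+}(k,y)-f_{\ell^-}(y)\big)^2+\delta\sum_{c\notin D}\sum_x\psi(c)a(x)f_c(x)^2
\]
over $f$ equal to $0$ on $A$ and $1$ on $B$. Call this minimum $\Gamma(p)$. It is defined and continuous for all nonnegative weights $p_k$, whether or not they sum to one. For each class put
\[
L_p(\theta)=\sum_kp_k\frac\theta{\theta+\mu_k},
\]
which equals $1-Ee^{-\theta S}$ for probability weights. We claim that
\begin{equation}\label{claim}
L_{p'}\le L_p\text{ on }(0,\infty)\text{ for every class}\quad\Longrightarrow\quad\Gamma(p')\le\Gamma(p).
\end{equation}

It suffices to change one class at a time. After discarding types that occur in neither system, all weights are positive on the open segment from $p$ to $p'$. At a point $q$ of this segment, $\mathcal E_q$ is strictly convex with a unique minimizer $h$, and $\partial\Gamma/\partial q_k=(\partial\mathcal E_q/\partial q_k)(h)$.

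Each term of $\mathcal E_q$ has one factor $q_k$ for each customer of type $k$. Differentiating therefore amounts to marking one such customer and removing its factor. Let $\Omega$ be the set of triples $(c,i,y)$, where $i$ is a place of the class being changed and $y$ lists the types in the other places. Let $h^k$ be the function on $\Omega$ obtained from $h$ by giving place $i$ the type $k$. Then
\[
\frac{\partial\Gamma}{\partial q_k}=\frac{\mathcal D(h^k)}{\mu_k}+\mathcal B(h^k),\qquad
\mathcal B(g)=\sum_{\ell=(c,i)}\sum_y\psi(\ell^-)\lambda_\ell\,a(y)\big(g(c,i,y)-h_{\ell^-}(y)\big)^2 .
\]
Here $\mathcal B$ collects the terms in which the marked customer arrives or leaves. The sum of squares $\mathcal D$ collects the $\delta$-terms and the terms in which another customer arrives or leaves, with the marked customer's factor $q_k/\mu_k$ removed. Neither $\mathcal B$ nor $\mathcal D$ depends on $k$.

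Minimize $\mathcal D(g)/\mu_k+\mathcal B(g)$ over functions $g$ on $\Omega$ that are $0$ on $A$ and $1$ on $B$. Divide the first-order condition at $(c,i,y)$, $c\notin D$, by $\psi(c)a(y)/\mu_k$. It then has the coefficient $\gamma_\ell\mu_m$ for the departure along $\ell$ of a customer of type $m$, marked or not, the coefficient $\lambda_\ell q_m$ for an arrival of type $m$, and the discount rate $\delta$. This is the equation satisfied by $h$. So $h^k$ is the minimizer, and
\[
\frac{\partial\Gamma}{\partial q_k}=\chi(\mu_k),\qquad\text{where}\quad\chi(\mu)=\min_g\big(\mathcal D(g)/\mu+\mathcal B(g)\big).
\]
Both $\mathcal D$ and $\mathcal B$ are nonnegative quadratic polynomials in the free values of $g$, and $\mathcal D$ is strictly convex because $\delta>0$. In suitable affine coordinates, $\mathcal D=d+\sum_mz_m^2$ and $\mathcal B=b+\sum_mt_m(z_m-\zeta_m)^2$, with $b,d,t_m\ge0$. Minimizing each coordinate, and writing $\theta_m=1/t_m$, we get
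\[
\chi(\mu)=b+\frac d\mu+\sum_{m:\,t_m>0}t_m\zeta_m^2\,\frac{\theta_m}{\theta_m+\mu}.
\]
Letting $\theta\to\infty$ and $\theta\to0$ in $L_{p'}\le L_p$ gives $\sum p'_k\le\sum p_k$ and $\sum p'_k/\mu_k\le\sum p_k/\mu_k$. Hence $\sum_k(p'_k-p_k)\chi(\mu_k)\le0$ at every point of the open segment. This proves (\ref{claim}).

For general mixtures, approximate the rate distributions by finite ones, $p^{(m)}$ and $p'^{(m)}$, as in Lemma \ref{constants}. The discarded rates contribute $o(1)\min(1,\theta)$ to $L(\theta)=1-Ee^{-\theta S}$, uniformly in $\theta$, while $L(\theta)\ge L(1)\min(1,\theta)$. So $L_{p^{(m)}}/L\to1$ uniformly, and likewise for $S'$. Thus there are constants $c_m\ge1$, tending to $1$, with $L_{p'^{(m)}}\le L_{c_mp^{(m)}}$. If $N$ is the degree of $\mathcal E_p$ as a polynomial in $p$, which does not depend on $m$, then (\ref{claim}) gives
\[
\Gamma(p'^{(m)})\le\Gamma(c_mp^{(m)})\le c_m^N\,\Gamma(p^{(m)}).
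\]
Lemma \ref{continuity} finishes the proof.
\end{proof}

\begin{corollary}\label{order}
Let $S$ and $S'$ be mixtures of exponentials. Then $M'\le_{st}M$ in every symmetric queue if and only if $S'\le_{LT}S$. In the setting of Corollary \ref{overflow}, if the hypothesis of Theorem \ref{laplace} holds and $ES'=ES$ for every class, then $\tau'\ge_{LT}\tau$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{laplace} with (\ref{busy}) and (\ref{time}). Necessity follows from $P(M\le1)=Ee^{-\lambda_1S/\phi_1}$.
\end{proof}

\subsection{A discipline under which variability can hurt}

In the example of Section 3.1, deterministic service times beat exponential ones, but the rates there vary greatly with the queue length. One might still expect the LCFS theorem to hold for all symmetric $M/G/1$ queues. Consider the discipline
\[
\gamma(\cdot,4)=(0,1,0,0),\qquad\gamma(\cdot,5)=(\tfrac12,0,0,0,\tfrac12),\qquad\gamma(1,k)=1\ \text{ for }k\ne4,5.
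\]
With five customers, the two ends race to finish, and the winner determines who is served next. A perturbation of size $\varepsilon$ changes the winner with probability of order $\varepsilon$. This can outweigh the usual effect of variability, which is of order $\varepsilon^2$.

\begin{theorem}\label{counter}
Consider the $M/G/1$ queue with this discipline. Let $S\equiv1$, and let $S'=1\pm\varepsilon$ with equal probabilities, where $\varepsilon=\lambda^{5/2}$. Then $S'\ge_{cx}S$, but
\[
P(M'>5)-P(M>5)=\frac{\lambda^{21/2}}{144}+O(\lambda^{11}),\qquad\lambda\downarrow0 .
\]
\end{theorem}

\begin{proof}
By (\ref{busy}), $P(M>5)=\lambda^5(1-F)$. Here $F$ is the probability of reaching $6$ before $0$, starting with five independent equilibrium residuals $R_1,\dots,R_5$. Let $F_m$ be the probability that this happens at the $m$th arrival. The first five arrivals and the initial customers together bring at most $20$ units of work. So $\sum_{m\ge6}F_m=O(\lambda^6)$, and the same holds in the primed system.

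Each $R_i$ is uniform on $[0,1]$. We obtain $R_i'$ by adding $\varepsilon$ to $R_i$, with probability $1/2$, when $R_i>1-\varepsilon$. Let $s_1,s_2$ be the service times of the first two arrivals. We use two estimates.

(a) Let $V$ be a continuous function of the five residuals and $s_1,s_2$, on $[0,2]^7$. Suppose that its first and second derivatives are bounded by $L$ off finitely many fixed hyperplanes, each of whose equations involves a residual. Then its means in the two systems differ by $O(L\varepsilon^2)$. Indeed, replacing $s_j=1$ by $1\pm\varepsilon$ gives a symmetric second difference. This is $O(L\varepsilon^2)$, except within distance $O(\varepsilon)$ of a hyperplane, an event of probability $O(\varepsilon)$ on which it is $O(L\varepsilon)$. Changing the residuals costs $O(L\varepsilon^2)$ because $E|R'_i-R_i|=\varepsilon^2/2$.

(b) For $m\le5$, write $F_m=\lambda^mE\int e^{-\lambda t_m}I_m\,dt$. The integral is over arrival times $0<t_1<\dots<t_m<20$, and $I_m$ indicates that $6$ is first reached, before $0$, at time $t_m$. Use the same insertion choices in both systems. Then $E\int|I'_m-I_m|\,dt=O(\varepsilon)$. To see this, note that in the deterministic system the order of events is decided by the signs of finitely many affine functions of the residuals and arrival times. By Lemma \ref{continuity}, none of those that are used on a set of positive measure vanishes identically. As long as the orders of events agree, the corresponding quantities in the primed system differ from them by $O(\varepsilon)$. So the orders agree outside a set of measure $O(\varepsilon)$.

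By (b), $F'_m-F_m=O(\lambda^4\varepsilon)$ for $m=4,5$. Moreover, dropping the factor $e^{-\lambda t_3}$ changes $F_3'-F_3$ by $O(\lambda^4\varepsilon)$.

Put $X=|R_1-R_5|$. If the first event is a departure, it leaves four residuals $(a,b,c,d)$. By symmetry we may take $(a,d)$ to be $(X,R)$ or $(R,X)$ according to an independent fair coin, where $R$, $b$ and $c$ are equilibrium residuals, independent of each other and of $R_1,R_5$. We have
\begin{align*}
F_1&=E\big[1-e^{-2\lambda(R_1\wedge R_5)}\big],\\
F_2&=E\Big[e^{-2\lambda(R_1\wedge R_5)}(1-e^{-\lambda b})\big(1-\tfrac12e^{-2\lambda(a\wedge s_1)}-\tfrac12e^{-2\lambda(d\wedge s_1)}\big)\Big].
\end{align*}
By (a), both change by $O(\lambda\varepsilon^2)$.

It remains to compare the values of $E\int I_3\,dt$. Put $g(x)=x\wedge s_2$. From a state $(x_1,x_2,x_3,x_4)$, the last two arrivals must occur before any departure. The volume of such pairs of arrival times, averaged over the two insertion positions, is $x_2(g(x_1)+g(x_4))$. There are two possible orders of events.

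In the first, two departures are followed by three arrivals. The first arrival leads to the state $(u,s_1,c,d)$ with $0<u<a$. The volume is $s_1\int_0^a(g(u)+g(d))\,du$, to which (a) applies.

In the second, the order is departure, arrival, departure, arrival, arrival. The first arrival leads to $(s_1,a,u,c,d)$ or $(a,u,c,d,s_1)$, with probability $1/2$ each, where $0<u<b$. The volumes for the last two arrivals are, respectively,
\begin{align*}
&a\,g((s_1-d)^+)+u\,g((d-s_1)^+)+a\,g(c)+1\{d>s_1\}\big(u\,g(a)-a\,g(c)\big),\\
&c\,g((s_1-a)^+)+u\,g((a-s_1)^+)+c\,g(u)+1\{a>s_1\}\big(u\,g(d)-c\,g(u)\big).
\end{align*}
After integration over $u$, (a) applies to the terms without an indicator. The terms with an indicator vanish in the deterministic system. In the primed system, $P(R'>S')=\varepsilon/2$, $P(X'>S')=O(\varepsilon^2)$, and $g(x)=x+O(\varepsilon)$ on $[0,1+\varepsilon]$. For uniform residuals, $EX=1/3$, $Eb=Ec=1/2$ and $Eb^2/2=1/6$. So up to $O(\varepsilon^2)$, the indicator terms contribute
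\begin{align*}
\frac\varepsilon4\,E\int_0^bX(u-c)\,du&=\frac\varepsilon4\cdot\frac13\Big(\frac16-\frac14\Big)=-\frac\varepsilon{144}&&\text{if }(a,d)=(X,R),\\
\frac\varepsilon4\,E\int_0^bu(X-c)\,du&=\frac\varepsilon4\cdot\frac16\Big(\frac13-\frac12\Big)=-\frac\varepsilon{144}&&\text{if }(a,d)=(R,X).
\end{align*}
Altogether,
\[
F'-F=-\frac{\lambda^3\varepsilon}{144}+O(\lambda\varepsilon^2+\lambda^4\varepsilon+\lambda^6).
\]
Substitute $\varepsilon=\lambda^{5/2}$ and multiply by $-\lambda^5$.
\end{proof}

\section{Numerical Illustrations}

Table \ref{table} gives the bounds (\ref{main}) on $P(M>20)$ for a symmetric $M/G/1$ queue with load $0.9$. Each row holds for every symmetric discipline. For comparison, the bound $\rho^{20}$ that follows from insensitivity alone is about $0.122$.

The constants in the last three rows come from Lemma \ref{constants}. For the Erlang distributions with two and three phases of rate $1$,
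\[
\kappa(\theta)=1-\frac1{2(\theta+2)}\qquad\text{and}\qquad\kappa(\theta)=1-\frac{\theta+3}{3(\theta^2+3\theta+3)}.
\]
By the maximum principle, $\alpha$ and $\beta$ can be computed on the imaginary axis in these two cases.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
Service time & $\alpha$ & $\beta$ & Lower bound & Upper bound\\
\hline
Deterministic & $1/2$ & $\infty$ & $0$ & $0.0246$\\
Erlang, three phases & $2/3$ & $<1.002$ & $0.0136$ & $0.0194$\\
Erlang, two phases & $3/4$ & $1$ & $0.0136$ & $0.0176$\\
Exponential & $1$ & $1$ & $0.0136$ & $0.0137$\\
Pareto, tail $(1+x)^{-3}$ & $1$ & $2$ & $0.0072$ & $0.0137$\\
Weibull, tail $\exp(-\sqrt x)$ & $1$ & $3$ & $0.0049$ & $0.0137$\\
\hline
\end{tabular}
\caption{Bounds on $P(M>20)$ at load $0.9$, rounded outward. The upper bound in the first row holds for all service-time distributions.}
\label{table}
\end{table}

\end{document}
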